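# NORMAL SOLUTIONS AND FIXED PROJECTIONS IN NON-EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a solvable linear program, Mangasarian showed that the 2-norm projection on the feasible region of a large multiple of the objective gradient is fixed, and that it is the solution of least norm. We ask which other norms have these two properties. For an arbitrary norm in dimension at least three, the projections on every polytope accumulate only at least-norm solutions of the limiting problem if and only if the norm is Euclidean. Fixed projections are less rigid, and we classify the norms that have them among all norms definable in an o-minimal structure, such as semialgebraic norms and the $t$-norms. Such a norm has fixed projections on every polytope if and only if it is differentiable off finitely many hyperplanes and its unit sphere consists of finitely many pieces of centered quadrics and developable hypersurfaces. It suffices to test line segments. An example shows that the classification fails without definability.

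AMS (MOS) Subject Classifications: 90C05, 41A50, 52A21, 46C15

Key Words: Linear programming, metric projection, normal solution, piecewise quadratic norm, developable hypersurface

## 1. Introduction

A *fixed projection* of a vector $c$ on a polyhedron $X$ is a point of $X$ that is nearest to $c/\varepsilon$ for all sufficiently small $\varepsilon>0$. For the 2-norm, Mangasarian [11, Theorem 2.1] proved that a fixed projection exists exactly when $\max_{x\in X}cx$ is attained. It is then the *normal solution*, that is, the solution of least norm. His paper defines the projection in every $t$-norm but uses only $t=2$. We ask what remains of the theorem in other norms.

Let $f$ be a norm on $R^n$. A point of $X$ is nearest to $c/\varepsilon$ when it minimizes $f(c-\varepsilon x)$. The quotients $(f(c-\varepsilon x)-f(c))/\varepsilon$ converge locally uniformly to the directional derivative $f'(c;-x)$. Hence every accumulation point of the projections, as $\varepsilon\to0+$, solves the *limiting problem*

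$$\text{minimize } f'(c;-x)\quad\text{subject to } x\in X. \tag{1.1}$$

When $f$ is differentiable at $c$, this is the linear program $\max_{x\in X}\nabla f(c)x$. There are two questions:

(i) For which norms are the accumulation points normal solutions of (1.1)?

(ii) For which norms is a solution reached at a positive $\varepsilon$ and then kept?

Both properties can fail. Take the 3-norm, $c=(3,4,5)$ and $X=\{(s,s,12-s)\mid 0\le s\le12\}$. Every point of $X$ solves (1.1). For small $\varepsilon$ the projection satisfies
$$24(s-5)=\varepsilon\,(2s^2-(12-s)^2),$$
so $s=5+\varepsilon/24+O(\varepsilon^2)$. It is never fixed, and its limit differs from the normal solution $s=12(\sqrt2-1)$.

Later work on the single projection [4, 6, 14, 16] enlarges the class of feasible regions but keeps an inner product norm. Exact regularization [8, 12] allows other norms as penalties. That does not answer our questions, because projection reduces to regularization by expanding a squared Euclidean norm. The closest positive results concern polyhedral norms [7] and, more generally, norms with piecewise quadratic square. For these, fixed projections on polytopes follow from the polyhedrality of the subdifferential [15, Proposition 12.30]. We know of no converse, and we shall see that these are not the only examples.

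In Section 2 we answer question (i) for all norms with $n\ge3$: only Euclidean norms qualify (Theorem 2.1). The proof reduces the question to Kakutani's theorem [10].

Section 3 contains the principal result, Theorem 3.1, which answers question (ii) for all definable norms. It assumes neither smoothness nor strict convexity. Its geometric background is Blaschke's characterization of ellipsoids by flat shadow boundaries [1]. The local version of Ivanov, Mamaev and Nordskova [9] starts from contractive projections on an open family of subspaces. Fixed projections supply only short flat pieces of shadow boundaries, and so they permit many quadrics and developable pieces in one unit sphere. For strictly convex definable norms with $n\ge3$ only the quadrics remain, and Mangasarian's solvability criterion holds (Corollary 3.6).

Section 4 gives examples, including one which shows that definability cannot be dropped from Theorem 3.1. We do not classify the nondefinable norms with fixed projections.

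Our notation is as follows. The scalar product is $xy$, and $P_W$ is the orthogonal projector on a subspace $W$. Polyhedra are nonempty, and a polytope is a bounded polyhedron. The set of points of $X$ nearest to $y$ in the norm $f$ is $p(y,X)$, and $\bar X$ is the solution set of (1.1). We say that $f$ *has fixed projections on* $X$ if every $c$ has a fixed projection on $X$. A norm is *Euclidean* if it comes from an inner product.

*Definable* means definable in a fixed o-minimal expansion of the real field. Semialgebraic norms and all $t$-norms are definable in a suitable structure. We use the standard facts in [5]: decomposition into finitely many $C^k$ cells, the dimension formula for fibers, the drop of dimension on frontiers, and uniform bounds for finite fibers. *Generic* means outside a definable set of smaller dimension.

## 2. Norms whose projections tend to the normal solution

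Kakutani's theorem [10] states that a normed space of dimension at least three is Euclidean if every two-dimensional subspace is the range of a linear projector of norm one.

**2.1 Theorem** Let $f$ be any norm on $R^n$, $n\ge3$. The following are equivalent.

(a) $f$ is Euclidean.

(b) For every polytope $X$ and every $c\ne0$, each accumulation point as $\varepsilon\to0+$ of points $x(\varepsilon)\in p(c/\varepsilon,X)$ belongs to $p(0,\bar X)$.

**Proof** (a)⇒(b): This is [11, Theorem 2.1] after a linear change of variables.

(b)⇒(a): Suppose first that $f(c-sv)=f(c)$ for $0\le s\le1$ with $v\ne0$. For $X=[0,v]$ and $\varepsilon\le1$ we have $p(c/\varepsilon,X)=X=\bar X$, whereas $p(0,\bar X)=\{0\}$. This contradicts (b), so $f$ is strictly convex.

Now let $f$ be differentiable at $c$, let $h\notin Rc$ and $g\in\partial f(h)$, and put
$$L=\{v\mid \nabla f(c)v=0,\ gv=0\}.$$
Let $B$ be a polytope in $L$ that is a neighborhood of $0$ in $L$, and put $X_s=-(h+sc+B)$ for real $s$. The objective of (1.1) is constant on $X_s$.

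Let $v(\varepsilon)$ minimize $f(c+\varepsilon(h+v))$ over $B$. Since $h$ is the unique minimizer of $f$ on $h+L$, condition (b) for $X_0$ gives $v(\varepsilon)\to0$. By homogeneity,
$$f(c+\varepsilon(h+sc+v))=(1+\varepsilon s)\,f(c+\varepsilon'(h+v)),\qquad \varepsilon'=\frac{\varepsilon}{1+\varepsilon s},$$
for small $\varepsilon$. So the projection on $X_s$ is $-(h+sc+v(\varepsilon'))$, which tends to $-(h+sc)$. By (b), $h+sc$ minimizes $f$ on $h+sc+B$, and hence on $h+sc+L$.

Homogeneity and continuity now give $f(y+v)\ge f(y)$ for all $v\in L$ and all $y$ in the plane $E$ spanned by $h$ and $c$. In particular $E\cap L=\{0\}$. As $\dim L\ge n-2$, the projector on $E$ along $L$ exists and has norm one.

The planes containing a point of differentiability are dense among all planes. By passing to limits, every plane is the range of a projector of norm one, and Kakutani's theorem applies. □

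## 3. Norms with fixed projections

We call $f$ *quadratic* on a set if $f^2$ agrees there with a quadratic form. We call $f$ *developable* on an open set if it is $C^2$ there with Hessian of rank at most one. Over such a set the unit sphere has at most one nonzero principal curvature.

**3.1 Theorem** Let $f$ be a definable norm on $R^n$. The following are equivalent.

(a) $f$ has fixed projections on every line segment.

(b) $f$ has fixed projections on every polytope.

(c) For every polyhedron $X$ and every $c$ there are $\bar x,d\in R^n$ such that $\bar x+d/\varepsilon\in p(c/\varepsilon,X)$ for all sufficiently small $\varepsilon>0$.

(d) Both of the following hold:

&nbsp;&nbsp;&nbsp;(i) there are finitely many definable open sets, with dense union, on each of which $f$ is quadratic or developable;

&nbsp;&nbsp;&nbsp;(ii) $f$ is differentiable outside a finite union of hyperplanes through the origin.

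The proof uses four lemmas. The first two do not need definability.

**3.2 Lemma** Let $f$ have fixed projections on every segment. Let $S$ be a $C^2$ hypersurface, $c\in S$ and $v\notin T_cS$. Suppose that every $y\in S$ near $c$ is the unique minimizer of $f$ on $y+Rv$. Then for each $h\in T_cS$ we have $c+\varepsilon h\in S$ for all small $\varepsilon>0$.

**Proof** The line $c+\varepsilon h+Rv$ meets $S$ at $c+\varepsilon h+s(\varepsilon)v$, where $s(\varepsilon)=o(\varepsilon)$. For small $\varepsilon$, the unique projection of $c/\varepsilon$ on the segment $-(h+[-1,1]v)$ is therefore $-(h+s(\varepsilon)v/\varepsilon)$. It is fixed only if $s(\varepsilon)=0$ for all small $\varepsilon$. □

The next proof is a centered form of the classical argument that a hypersurface with vanishing cubic form is a quadric [13].

**3.3 Lemma** Let $f$ have fixed projections on every segment. Let $f$ be $C^3$, with Hessian of rank at least two, on a connected open set $O$. Then $f$ is quadratic on $O$.

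**Proof** Put $q=f^2/2$, fix $c\in O$, and let $Q$ and $T$ be the second and third derivatives of $q$ at $c$. Homogeneity gives $T(c,\cdot,\cdot)=0$ and $\nabla^2f(c)c=0$. Let $Y=\{v\mid\nabla f(c)v=0\}$, so that $R^n=Rc\oplus Y$. On $Y$ the form $Q$ equals $f(c)\nabla^2f(c)$, and is positive semidefinite of rank at least two.

Take $v\in Y$ with $Q(v,v)>0$. Near $c$ the set $S=\{y\mid\nabla q(y)v=0\}$ is a $C^2$ hypersurface with $T_cS=\{h\mid Q(v,h)=0\}$. It satisfies the hypotheses of Lemma 3.2. Differentiating $\nabla q(c+\varepsilon h)v=0$ twice gives
$$T(v,h,h)=0\quad\text{whenever } Q(v,h)=0. \tag{3.1}$$

Consider a plane in $Y$ on which $Q$ is definite. By (3.1), the function $T(h,h,h)$ has zero derivative along the ellipse $Q(h,h)=1$ in that plane. Being odd, it vanishes there. Such planes cover a dense subset of $Y$, so $T$ vanishes on $Y$ and hence on $R^n$. Thus $q$ is a polynomial of degree at most two on $O$, and by homogeneity it is a quadratic form. □

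We next describe the nonsmooth part of a definable norm that satisfies d(i). Partition $R^n$ into finitely many connected definable $C^2$ cells, one of which is $\{0\}$, so that for each cell $\Gamma$:

- the restriction $f|_\Gamma$ is $C^2$;
- the dimension of $\partial f(y)$ is constant on $\Gamma$;
- $\Gamma$ lies in the closure of one of the open sets of d(i).

For $y\in\Gamma$, every $g\in\partial f(y)$ projects on $T_y\Gamma$ to the gradient $\nabla_\Gamma f(y)$ of the restriction. Hence $\dim\partial f(y)\le n-\dim\Gamma$. Call $\Gamma$ a *crease* if equality holds. The open cells and $\{0\}$ are creases. Creases play the role of the active manifolds in [2].

On a crease, the direction space of $\partial f(y)$ is $(T_y\Gamma)^\perp$. Since $gy=f(y)$ for all $g\in\partial f(y)$, it follows that $y\in T_y\Gamma$. So a crease with constant tangent space is an open subset of a linear subspace. We then call it *flat*.

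Let $\Lambda$ be the graph of $\partial f$. The map $(y,g)\mapsto y+g$ is a homeomorphism of $\Lambda$ onto $R^n$ (Minty's theorem; see [15, Chapter 12]). The part of $\Lambda$ over cells that are not creases has dimension less than $n$. Therefore the part over creases is dense in $\Lambda$.

Let $\Gamma\ne\{0\}$ be a flat crease with span $W$, lying in the closure of the open set $O$ of d(i). There are two cases.

1. If $f$ is quadratic on $O$, it is quadratic on $\Gamma$. Then $\nabla_\Gamma f$ extends continuously to the nonzero points $y$ of $\operatorname{cl}\Gamma$. Let $D_\Gamma(y)$ consist of the value of this extension.

2. Otherwise $f$ is developable on $O$, so $\operatorname{cl}\nabla f(O)$ has dimension at most one. Each point of $\operatorname{cl}O$ has a subgradient in this set. Hence $C_\Gamma:=\operatorname{cl}\nabla_\Gamma f(\Gamma)$ has dimension at most one. All but finitely many of its points are gradients of the norm $f|_W$, and so are extreme points of the dual ball of $f|_W$. Thus $C_\Gamma$ *contains no segment*. Put $D_\Gamma(y)=C_\Gamma$.

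In both cases,
$$P_Wg\in D_\Gamma(y)\quad\text{if } y\neq0 \text{ and } (y,g)\text{ is a limit of points of }\Lambda\text{ over }\Gamma. \tag{3.2}$$

**3.4 Lemma** Let $f$ be a definable norm satisfying d(i), and let every crease of codimension one be flat. Then every crease is flat, and d(ii) holds.

**Proof** We use induction on the codimension. Let $\Gamma\neq\{0\}$ be a crease of codimension $j\ge2$. Choose $y\in\Gamma$ generic, so that any cell whose closure contains $y$ has in its closure a neighborhood of $y$ in $\Gamma$. Put $A=\partial f(y)$ and $N=(T_y\Gamma)^\perp$. We show that $N$ belongs to a finite list that does not depend on $y$.

Let $g$ be a relative boundary point of $A$. The part of $\Lambda$ over $\Gamma$ lies in the $n$-dimensional manifold
$$\{(y',g')\mid y'\in\Gamma,\ P_{T_{y'}\Gamma}\,g'=\nabla_\Gamma f(y')\},$$
and is not a neighborhood of $(y,g)$ in it. By invariance of domain, it is not a neighborhood of $(y,g)$ in $\Lambda$ either. Since $\Gamma$ is locally closed, $(y,g)$ is a limit of points over some other crease $\Gamma'$.

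By the choice of $y$, this crease has codimension $j'<j$, so it is flat. Its span $W'$ contains $T_y\Gamma$, and hence $W'^\perp\subset N$. By (3.2), the relative boundary of $A$ is covered by its finitely many subsets
$$A(\Gamma')=\{g\in\operatorname{rbd}A\mid P_{W'}g\in D_{\Gamma'}(y)\}.$$
Those of dimension $j-1$ cover a dense part of it, and we consider only these.

Suppose that one of them has an infinite image under $P_{W'}$. That image contains an arc of $C_{\Gamma'}$. The fibers of $P_{W'}$ have dimension $j'$, so $j-1\le j'+1$. The set $P_{W'}A$ has dimension $j-j'\le2$ and contains an arc that is not straight. It therefore spans an affine plane containing an arc of $C_{\Gamma'}$.

There are only finitely many such planes. Indeed, on the definable set where $C_{\Gamma'}$ is locally a plane arc, its plane is unique and locally constant. Since $N=W'^\perp\oplus P_{W'}N$, there are finitely many possibilities for $N$.

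Suppose instead that all the images are finite. Then $j'=j-1$ for each of these sets. The relative boundary of $A$ lies in finitely many hyperplanes of its affine hull, with directions $W'^\perp$. As $A$ is bounded and $j\ge2$, two of these directions differ, and $N$ is their sum. Again there are finitely many possibilities.

So $T_y\Gamma$ takes finitely many values on a dense subset of $\Gamma$. It is continuous, hence constant, and $\Gamma$ is flat.

Finally, let $y$ lie outside the spans of all creases of positive codimension. Every $(y,g)\in\Lambda$ is then a limit of points over open cells. By (3.2), $\partial f(y)$ lies in a finite union of points and sets $C_\Gamma$. This union contains no segment, so $\partial f(y)$ is a single point. This proves d(ii). □

To obtain fixed projections we first treat generic data, for which the projection path runs along creases. A uniform bound on the number of its pieces then carries the conclusion to all data.

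**3.5 Lemma** Let $f$ be a definable norm satisfying d(i), and let every crease be flat. Then (c) holds.

**Proof** After subdividing the cells, we may assume that the Hessian of $f|_\Gamma$ has constant rank on each crease. Fix $m$. For $\theta=(c,x^1,\dots,x^m)\in R^{n(m+1)}$ and $0<\varepsilon<1$ put
$$V(\theta,\varepsilon)=\min\Big\{f\Big(c-\varepsilon\sum_iw_ix^i\Big)\ \Big|\ w\ge0,\ \sum_iw_i=1\Big\}.$$
For an optimal $w$, call $y=c-\varepsilon\sum_iw_ix^i$ an *optimal residual*.

*Step 1. For generic $\theta$ and all but finitely many $\varepsilon$, the optimal residual is unique, and $w$ is unique if the residual is not zero.*

The function $V$ is definable. So for generic $\theta$ it is differentiable at $(\theta,\varepsilon)$ for all but finitely many $\varepsilon$. Consider such a point and an optimal $w$. The convex function $\theta\mapsto f(c-\varepsilon\sum_iw_ix^i)$ touches $V(\cdot,\varepsilon)$ from above there, so it has $\nabla_\theta V$ as a subgradient. Thus
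$$g:=\nabla_cV\in\partial f(y),\qquad \nabla_{x^i}V=-\varepsilon w_ig.$$
If $g=0$, every optimal residual is zero. Otherwise these equations determine $w$.

*Step 2. For generic $\theta$ and all but finitely many $\varepsilon$, the optimal residual lies on a crease.*

Let an optimal $w$ have support $I$ with $k+1$ elements, and let $L$ be spanned by the differences of the points $x^i$, $i\in I$. By optimality some $g\in\partial f(y)$ is orthogonal to $L$. If $y$ is not on a crease, then $y\ne0$ and hence $g\ne0$.

For fixed $I$, count the dimension of the set of all such tuples $(\theta,\varepsilon,w,y,g)$. The pair $(y,g)$ contributes at most $n-1$, and $(\varepsilon,w)$ contributes $1+k$. The points $x^i$ satisfy $k$ independent linear equations and contribute $nm-k$. The vector $c$ is then determined. The total is at most $n(m+1)$, so the fiber over a generic $\theta$ is finite.

*Step 3. For generic $\theta$, the optimal residual is piecewise affine in $\varepsilon$.*

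Remove finitely many values of $\varepsilon$. On each remaining interval the residual $y(\varepsilon)$ is unique, is $C^1$, and stays in one crease $\Gamma$. There is nothing to prove if $\Gamma=\{0\}$. Otherwise we may also assume that the support $I$ is constant on the interval. Let $W$ be the span of $\Gamma$, and put $L_0=L\cap W$.

The weights on $I$ are positive. By convexity, $y(\varepsilon)$ is therefore the unique minimizer of $f$ on $c-\varepsilon\operatorname{aff}\{x^i\mid i\in I\}$. Fix $\varepsilon_0$ and put $y_0=y(\varepsilon_0)$, $b=y'(\varepsilon_0)$. The intersection of this affine set with $W$ is
$$y_0+(\varepsilon-\varepsilon_0)b+L_0.$$
It suffices to find $\ell\in L_0$ such that $\nabla_\Gamma f$ is orthogonal to $L_0$ at the points $y_0+(\varepsilon-\varepsilon_0)(b+\ell)$, for $\varepsilon$ near $\varepsilon_0$. These points then minimize $f$ on the intersection, and so equal $y(\varepsilon)$. The orthogonality holds at $y_0$, and we may assume $L_0\ne\{0\}$.

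If $f^2$ is a quadratic form $Q$ on $\Gamma$, then $Q$ is positive semidefinite on $W$. Choose $\ell\in L_0$ so that $b+\ell$ is $Q$-orthogonal to $L_0$.

In the other case, the Hessian of $f|_\Gamma$ has constant rank at most one. Its kernel $H$ at $y_0$ has codimension at most one in $W$. The level set of $\nabla_\Gamma f$ through $y_0$ is locally a manifold tangent to $H$, and it is locally convex. Hence $\nabla_\Gamma f$ is constant near $y_0$ on $y_0+H$. It follows that $f$ is constant near $y_0$ on $y_0+(H\cap L_0)$, and uniqueness gives $H\cap L_0=\{0\}$. Therefore $W=H+L_0$, and we choose $\ell$ with $b+\ell\in H$.

*Step 4. Passage to arbitrary data.*

Let $Z_\theta$ be the set of $\varepsilon\in(0,1)$ having no neighborhood on which the optimal residual is unique and affine. These sets form a definable family, and they are finite for generic $\theta$. So their size, when finite, has a bound depending only on $f$ and $m$.

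Now let $X$ be any polyhedron and $c$ any vector. For large $k$, the polytopes $X\cap[-k,k]^n$ are convex hulls of $m$ points, with $m$ independent of $k$. Perturb $c$ and these points by at most $1/k$ to obtain generic data $\theta_k$.

Along a subsequence the sets $Z_{\theta_k}\cup\{0,1\}$ converge to a finite set. So there is $\varepsilon_1>0$ such that, on each compact subinterval of $(0,\varepsilon_1)$, the optimal residual for $\theta_k$ is affine for large $k$. These residuals are uniformly bounded, by comparison with one point of $X$. A further subsequence converges on $(0,\varepsilon_1)$ to an affine function $y(\varepsilon)$.

For each such $\varepsilon$ we have $y(\varepsilon)\in c-\varepsilon X$, and $f(y(\varepsilon))\le f(c-\varepsilon x)$ for all $x\in X$. Thus $(c-y(\varepsilon))/\varepsilon$ belongs to $p(c/\varepsilon,X)$ and has the form $\bar x+d/\varepsilon$. □

**Proof of Theorem 3.1** (c)⇒(b)⇒(a): If $X$ is bounded, then $d=0$ in (c). Segments are polytopes.

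(a)⇒(d): There are finitely many connected definable open sets, with dense union, on each of which $f$ is $C^3$ with Hessian of constant rank. Lemma 3.3 gives d(i).

Let $\Gamma\neq\{0\}$ be a crease of codimension one. Near a generic $c\in\Gamma$, the set $\partial f(y)$ is a segment $[g_-(y),g_+(y)]$ normal to $\Gamma$, with endpoints continuous on $\Gamma$. Let $g$ be its midpoint at $c$. Since $c\in T_c\Gamma$ and $gc>0$, there is $v\notin T_c\Gamma$ with $gv=0$.

The numbers $g_-(y)v$ and $g_+(y)v$ have strictly opposite signs for $y\in\Gamma$ near $c$. So $y$ is the unique minimizer of $f$ on $y+Rv$. By Lemma 3.2, the second fundamental form of $\Gamma$ vanishes at $c$. By continuity it vanishes everywhere, and $\Gamma$ is flat. Lemma 3.4 now gives d(ii).

(d)⇒(c): By d(ii), a crease of codimension one lies in a finite union of hyperplanes, so it is flat. Apply Lemmas 3.4 and 3.5. □

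Under strict convexity the developable pieces disappear, and the criterion for solvability is recovered.

**3.6 Corollary** Let $f$ be a strictly convex definable norm on $R^n$, $n\ge3$.

(a) $f$ has fixed projections on every polytope if and only if $R^n$ is a finite union of polyhedral cones on each of which $f$ is quadratic.

(b) In that case, for every polyhedron $X$ and every $c$, problem (1.1) is solvable if and only if $c$ has a fixed projection on $X$, and this projection solves (1.1). Otherwise (1.1) is unbounded and $p(c/\varepsilon,X)$ tends to infinity as $\varepsilon\to0+$.

**Proof** (a): The stated structure implies condition (d) of Theorem 3.1. Conversely, assume (d). If $f$ were developable on a nonempty open set, it would be linear on an open piece of a hyperplane, as in Step 3. For $n\ge3$ this contradicts strict convexity. So on a dense open set $f^2$ agrees locally with one of finitely many distinct quadratic forms $Q_i$.

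To the hyperplanes of d(ii) add, for each $i\ne k$, a hyperplane containing the kernel of $Q_i-Q_k$. On each open chamber of this arrangement, the gradient of $f^2$ is continuous and equals one of the pairwise distinct vectors $\nabla Q_i(y)$. By connectedness the index $i$ is constant on the chamber.

(b): Take $\bar x$ and $d$ from Theorem 3.1(c). The projection is unique by strict convexity. If $d=0$, then $\bar x$ is a fixed projection and solves (1.1).

If $d\ne0$, the projection tends to infinity and $d$ is a recession direction of $X$. Letting $\varepsilon\to0$ in $f(c-d-\varepsilon\bar x)\le f(c-\varepsilon x)$, with $x\in X$, gives $f(c-d)\le f(c)$. Strict convexity yields $f'(c;-d)<0$, so (1.1) is unbounded. □

For sufficiently smooth norms, definability is not needed.

**3.7 Corollary** Let $n\ge3$ and let $f$ be any norm that is $C^3$ on $R^n\setminus\{0\}$. If $f$ has fixed projections on every segment, then $f$ is Euclidean.

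**Proof** The set of $y\neq0$ where $\nabla^2(f^2)$ is definite is open. It contains any point of the unit sphere of $f$ with largest 2-norm. On this set $\nabla^2f$ has rank $n-1\ge2$, so by Lemma 3.3 the matrix $\nabla^2(f^2)$ is constant on each component. By continuity each component is closed in $R^n\setminus\{0\}$, and hence equals it. □

## 4. Examples

**4.1 The $t$-norms** For $n\ge3$, the $t$-norm has fixed projections on every polytope if and only if $t\in\{1,2,\infty\}$. These three norms satisfy condition (d) of Theorem 3.1.

For $1<t<\infty$, the Hessian has rank $n-1$ on the open positive orthant. Fixed projections would make $f$ quadratic there, by Lemma 3.3. Then $(1+s^t)^{2/t}=1+(2/t)s^t+o(s^t)$ would be a polynomial of degree at most two in $s\ge0$, which forces $t=2$.

Similarly, for $n\ge3$ the norm $(\|y\|_1^2+\|y\|_2^2)^{1/2}$ has fixed projections on all polytopes, while $\|y\|_1+\|y\|_2$ does not.

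**4.2 Developable norms** Every definable norm $\nu$ on the plane satisfies (d). So does
$$\nu(y_1,y_2)+|y_3|+\dots+|y_n|$$
in every dimension. When $\nu$ is the 3-norm, its square is not piecewise quadratic.

Taking $\nu$ to be the 2-norm and $n=3$ shows that the property does not pass to dual norms. The dual is $\max\{\|(y_1,y_2)\|_2,|y_3|\}$, which is nondifferentiable along a circular cone and violates d(ii).

The pieces in d(i) need not be polyhedral. Let the unit ball in $R^3$ be the convex hull of the Euclidean unit ball and the points $\pm(0,0,2)$. This norm is quadratic over the spherical zone, developable over the two conical caps, and differentiable off the third axis. It has fixed projections on all polytopes, although its pieces meet along circular cones.

**4.3 A norm with infinitely many pieces** Let $n\ge3$ and let $e$ be the first unit vector. For $k\ge1$, choose a closed cone $K_k$ generated by $n+2$ vectors in general position close to $(1,1/k,1/k^2,0,\dots,0)$. Take these cones so thin that they shrink to the ray through $e$, that $y_2>0$ on $K_k\setminus\{0\}$, and that their ranges of $y_3/y_2$ are pairwise disjoint. A plane through $0$ and $e$ then meets at most one set $K_k\setminus\{0\}$.

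The truncated power function $\beta_k$ of these $n+2$ vectors [3] is nonzero, $C^1$, positively homogeneous of degree two, and supported on $K_k$. It is a quadratic form on each of finitely many polyhedral cones. Choose $\delta_k>0$ so that $\delta_k\nabla\beta_k$ has Lipschitz constant at most $4^{-k}$, and define
$$\tfrac12f(y)^2=\tfrac12\|y\|_2^2+\sum_k\delta_k\big(\beta_k(y)+\beta_k(-y)\big).$$
The right side is $C^1$ and strongly convex. So $f$ is a strictly convex norm, differentiable away from the origin. It has infinitely many distinct quadratic pieces and violates d(i).

Nevertheless $f$ has fixed projections on every polytope $X$. The case $c=0$ is trivial. If $c\notin Re$, then near $c$ the norm agrees with the one given by a finite partial sum, to which Theorem 3.1 applies.

If $c$ is a nonzero multiple of $e$, let $\bar x$ be its fixed projection in the 2-norm. For small $\varepsilon$, the point $c-\varepsilon\bar x$ lies outside all the cones $\pm K_k$. The gradient of $f^2/2$ at that point is therefore the Euclidean one, and $\bar x$ satisfies the optimality condition for $f$ as well. Thus definability cannot be omitted from Theorem 3.1 or from Corollary 3.6(a).
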